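# Independent PPO-Clip Reaches the Team Optimum: A Closed-Loop Analysis Beyond Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Most convergence analyses treat PPO-Clip as perturbed gradient ascent, so they promise no more than gradient ascent does. In cooperative multi-agent problems this means a Nash equilibrium, which may be far from optimal. We prove that suitably tuned *independent* PPO-Clip with a learned tabular critic reaches the *global* team optimum. The result covers every finite-horizon cooperative Markov game whose rewards are written as bounded costs and have bounded densities, and arbitrarily small reward noise ensures the density condition. For every fixed clipping range, the numbers of episodes and gradient steps are polynomial in the number of states, the number of joint actions, the horizon, the density bound and $1/\varepsilon$. No communication, bonus, regularizer, KL budget or coverage assumption is used. With two-sided reward noise, $\widetilde O(C^mSH^2/\varepsilon^3)$ episodes suffice for $m$ binary agents, $S$ states and horizon $H$. The proof rests on a conservation law between each actor and the critic. A three-agent example shows that the guarantee is lost if policy steps are small, if rollouts are not reused, or if the clip is removed from our tuning.

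## 1 Introduction

*Proximal Policy Optimization* with clipping (PPO-Clip) takes many gradient steps on each batch of rollouts, using advantages supplied by a learned critic (Schulman et al., 2017). In *independent PPO*, every member of a team runs this algorithm on its own actions and the common reward. The method is strong on cooperative benchmarks (de Witt et al., 2020; Yu et al., 2022), although independent learners have long been known to settle on poor equilibria (Claus and Boutilier, 1998).

Su et al. (2026) analyze PPO-Clip as a *closed loop* between actor and critic. In their bound, critic lag, clipping and rollout reuse are three sources of error, and stationarity follows once all three are small. We ask what the same loop computes when all three are large.

**Existing Gap.** An analysis that keeps PPO close to the policy gradient inherits the local optima of the return. Known global guarantees for PPO-Clip avoid this obstacle through a benign landscape together with coverage or regularization (Huang et al., 2024; Dai et al., 2026). The product policies of independent learners have no such landscape. Even a one-state game can have a strict suboptimal equilibrium, and guarantees for independent policy gradients stop at Nash equilibria (Leonardos et al., 2022; Ding et al., 2022). To our knowledge, no tuning of independent PPO was known to reach the team optimum in general games.

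**Technical Challenges.** *First*, leaving a strict equilibrium requires several agents to change together, against each of their gradients. *Second*, unregularized logits saturate, so an action discarded early may never be tried again. *Third*, a clip-limited update responds to the sign of an advantage sample, whereas optimality concerns its mean.

**Contributions and Results.**

**1. Global optimality of independent PPO-Clip.** Theorem 1 gives polynomial sample and time complexity for the team optimum at every fixed clipping range. The agents may start next to a bad equilibrium, and the optimal policy may visit states that the initial policy reaches with exponentially small probability.

**2. A rate linear in the number of states.** With two-sided reward noise, Theorem 2 gives $\widetilde O(C^mSH^2/\varepsilon^3)$ episodes for every fixed batch size and clipping range.

**3. Separation from gradient ascent.** Theorem 3 exhibits a game in which all tunings with small policy steps are trapped forever, however slow the critic is. Without reuse, every tuning needs $e^{\Omega(1/\varepsilon)}$ episodes in the worst case. Without clipping, the tuning of Theorem 1 fails.

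**Scope and limitations.** Actors and critic are tabular, the state is fully observed, and policies consist of binary heads. Advantages and critic targets are one-step. The number of passes over a batch is a very large polynomial, and the exponent in Theorem 1 grows as the clipping range approaches 0 or 1. The guarantees concern the average iterate. They describe a regime of the algorithm, and we do not claim that default hyperparameters lie in it.

## 2 Preliminaries and Problem Formulation

### 2.1 Finite-Horizon Cooperative Setting

The states form disjoint layers $\mathcal S_0,\dots,\mathcal S_{H-1}$, with $S$ states in total. The initial state has a fixed, arbitrary law. At $s\in\mathcal S_h$, each of $m$ agents chooses $a_j\in\{-1,+1\}$. A common reward $r$ and a next state $s'$ are drawn from a law depending on $s$ and the joint action $\mathbf a$. Terminal values are zero.

Let $J(\pi)$ be the expected total reward. Let $J^\star$ and $V^\star$ be the optimal return and value function over *all* joint policies.

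An agent with $A$ actions is represented by $\lceil\log_2A\rceil$ binary heads, each clipped separately and counted in $m$. Single-agent MDPs are thus a special case.

### 2.2 Actor–Critic Framework and Clipped Updates

Agent $j$ has a logit $\theta^j_s$ at each state and plays $+1$ with probability $1/(1+e^{-\theta^j_s})$, independently of the others. The critic is a table $w$, initialized at zero.

In epoch $n=0,\dots,N-1$, the team collects $B$ episodes under its current policy $\pi_n$. It then performs $K$ inner steps on the stored transitions $(s_i,\mathbf a_i,r_i,s_i')$. Each step computes the labels and ratios

$$
\widehat A_i=r_i+w(s_i')-w(s_i),\qquad 
\rho_i^j=\frac{\pi_{\theta^j}(a_{i,j}\mid s_i)}{\pi^j_n(a_{i,j}\mid s_i)},
$$

and applies, simultaneously,

$$
\theta^j\leftarrow\theta^j+\eta\,\nabla_{\theta^j}\sum_i\min\big\{\rho_i^j\widehat A_i,\ \mathrm{clip}(\rho_i^j,1-\delta,1+\delta)\widehat A_i\big\},\tag{1}
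$$

$$
w(s)\leftarrow w(s)+\beta\sum_{i:\,s_i=s}\widehat A_i .\tag{2}
$$

Here $\delta\in(0,1)$, $\beta B\le1$, and ties use the unclipped derivative. This is the interleaved, recomputed-advantage scheme of Su et al. (2026) with GAE parameter $\lambda=0$, full-batch gradients, and temporal-difference targets in place of Monte Carlo targets.

Update (2) does not involve the actions, so private copies of the critic coincide. Each agent needs only the states, the rewards and its own actions.

### 2.3 Objective of the Analysis and Assumptions

We bound the average optimality gap

$$
\mathcal R_N=\frac1N\sum_{n<N}\mathbb E\big[J^\star-J(\pi_n)\big].
$$

**Assumption 1 (Costs).** The game has base rewards $\bar r\le0$ whose sum along any trajectory, from any state, is at least $-1$.

Every game with bounded rewards has this form after an affine change of rewards. The form makes the zero critic optimistic. We also impose *one* of the following two conditions.

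**Assumption 2 (Smooth rewards).** The reward is $r=\bar r$. Given $(s,\mathbf a,s')$, it has a density bounded by $D$.

**Assumption 3 (Two-sided noise).** The reward is $r=\bar r+\zeta$. The noise $\zeta$ is fresh at each step, symmetric, bounded by $8$, and satisfies $\mathbb P(\zeta\ge4)\ge1/4$.

Either condition can be enforced in any game, without changing its optimal policies, by adding noise to the common reward. For Assumption 2, uniform noise of width $1/D$ is enough.

**Tuning.** Given $\varepsilon\in(0,1]$ and a critic step per epoch $b\in(0,1)$, take

$$
N=\Big\lceil\frac{16S}{b\varepsilon}\Big\rceil,\qquad \eta\le N^{-9},\qquad \eta K\ge N^5,\qquad \beta=b/K .\tag{3}
$$

One choice is $\eta=N^{-9}$ and $K=N^{14}$. The initial actors are arbitrary, provided each action has probability at least $N^{-3}$. Finally, put

$$
\varsigma=\min\Big\{\frac\delta2,\frac{1-\delta}4\Big\},\qquad \ell=\Big\lceil\frac{\log(1/\varsigma)}{\log(1+\delta/2)}\Big\rceil .
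$$

## 3 Main Results

The constants $c,C>0$ depend only on $B$ and $\delta$. Proofs are in the appendices.

### 3.1 Global Optimality of Independent PPO-Clip

**Theorem 1 (Team optimality in polynomial time).** *Suppose Assumptions 1 and 2 hold. Fix any $\delta\in(0,1)$, take $B=1$, and set*

$$
\omega=\min\Big\{\frac1{100D},\Big(\frac{\varepsilon^2}{4000\,SH}\Big)^2\Big\}.
$$

*If the tuning (3) satisfies $b\log N\le c^m\omega^{\ell+6}$, then $\mathcal R_N\le\varepsilon$. In particular,*

$$
N=\widetilde O\Big(C^m\,\frac S\varepsilon\Big(D+\frac{S^2H^2}{\varepsilon^4}\Big)^{\ell+6}\Big)
$$

*episodes and $N^{15}$ gradient steps suffice.*

**Theorem 2 (Rate under two-sided noise).** *Suppose Assumptions 1 and 3 hold. Fix any $\delta\in(0,1)$ and any $B\ge1$. If the tuning (3) satisfies $b\log N\le c^m\varepsilon^2/H^2$, then $\mathcal R_N\le\varepsilon$. In particular, it suffices to collect*

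$$
NB=\widetilde O\big(C^mSH^2/\varepsilon^3\big)
$$

*episodes.*

The factor $C^m$ is polynomial in the number $2^m$ of joint actions. Some such factor is unavoidable: if one unknown joint action is good and the others are indistinguishable, every algorithm needs $\Omega(2^m)$ episodes.

**Reading the guarantee: a conservation law.** Fix a state and an agent, and define

$$
z=\frac{F(\theta)}{\eta K},\qquad F(\theta)=2\theta+2\sinh\theta .\tag{4}
$$

Suppose the agent is nearly deterministic, and let $X$ be the summed advantage at this state in one epoch. The many small inner steps change $|z|$ by almost exactly $X$. The critic changes by $bX$. Hence $w-b|z|$ is conserved.

This has three consequences.

- An agent keeps its action until the critic falls back to about the level at which the agent adopted it. The test uses the *sum* of advantages, so it detects their mean.
- All agents read the same critic. When it reaches a record low, all of them are close to release at once.
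- The clip stops a released agent at a mixed policy, so the agents then randomize independently. With non-negligible probability, a joint action worth more than the critic's estimate captures the whole team.

The critic therefore cannot sink far below $V^\star$. Yet it sinks whenever returns fall short of its predictions. Both facts can hold only if the returns are nearly optimal on average.

### 3.2 Separation from Gradient Ascent

Let $\mathcal G$ be the game with $H=1$, one state and three agents. When $i$ agents play $+1$, the reward is $R_i$ minus a uniform variable on $[0,0.1]$, where

$$
(R_0,R_1,R_2,R_3)=(-0.1,\,-0.5,\,-0.9,\,0).
$$

All-plus is optimal, and all-minus is a strict Nash equilibrium. For $u\in(0,1]$, let $u\mathcal G$ be the game with rewards multiplied by $u$. It satisfies Assumptions 1 and 2 with $D=10/u$.

**Theorem 3 (Small steps, no reuse, no clipping).** *Start from uniform policies. There are absolute constants $c_0,c_1>0$ such that the following hold.*

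1. *If $u\eta KB\le c_0\delta$, then for every $\beta$, with probability at least $0.99$, every policy ever produced on $u\mathcal G$ has optimality gap at least $0.08u$.*
2. *Let $K=1$ and $\varepsilon\le1/2000$. For all $\eta,\beta,B$ there is $u\in\{1,20\varepsilon\}$ such that $\mathcal R_N\ge\varepsilon$ on $u\mathcal G$ whenever $NB\le c_1e^{c_1/\varepsilon}$.*
3. *Use the tuning (3) with $B=1$, $b\le1/2$ and $N\ge10^4$, but remove the clip from (1). Then $\mathcal R_N\ge1/3$ on $\mathcal G$.*

**Connection to stationarity theory.** The schedule of Su et al. (2026) sends both $\eta K$ and $\eta/\beta$ to zero, so it eventually falls under part 1. The tuning (3) makes both quantities large. Part 1 also shows that a slow optimistic critic does not by itself yield Theorem 1.

## 4 Related Work

**Theory of PPO and clipping.** Jin et al. (2024), Döring et al. (2026) and Su et al. (2026) prove approximate stationarity. Huang et al. (2024) prove global optimality for a mirror-descent variant. Dai et al. (2026) do so for a KL-regularized objective with a full-support initial distribution. Huang et al. (2026) treat contextual bandits under coverage by a base model.

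**Cooperative learning.** Independent policy gradients reach Nash equilibria in Markov potential games (Leonardos et al., 2022; Ding et al., 2022). Sequential trust-region updates do the same in cooperative games (Kuba et al., 2022). Zhao et al. (2023) obtain global optimality by letting agents condition on their predecessors' actions. Team optimality is also known for purpose-built methods: Lauer and Riedmiller (2000) treat deterministic games, Brafman and Tennenholtz (2003) give a polynomial model-based scheme, and Yongacoglu et al. (2022) give asymptotic guarantees for independent learners. Our contribution is to prove it for the updates (1)–(2).

**Origins of the ingredients.** The behavior we derive resembles *aspiration learning*, in which players switch when their payoff falls below a slowly moving level (Karandikar et al., 1998; Chasparis et al., 2013). There the switching rule is postulated, whereas here it follows from the gradient updates. The recursion for $|z|$ has the form of the cumulative-sum statistic of Page (1954).

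Exploration through optimistic initial values is classical (Even-Dar and Mansour, 2001; Szita and Lőrincz, 2008), and Lemma A.5 is the usual passage from optimism to regret. Bhatnagar et al. (2023) study critics slower than the actor. Chung et al. (2021) show that baselines affect how policy gradients commit. Lattimore (2026) uses exponentiated logits, related to (4), as potentials.

**Table 1.** Closest guarantees.

| Work | Update | Main premise | Conclusion |
|---|---|---|---|
| Su et al. (2026) | PPO-Clip, learned critic | Coverage, KL budget, weak coupling | Stationarity |
| Dai et al. (2026) | Regularized PPO-Clip | One agent, full-support starts | Regularized optimum |
| Ding et al. (2022) | Independent policy gradient | Bounded distribution mismatch | Nash equilibrium |
| Zhao et al. (2023) | Sequential multi-agent PPO | Action-conditioned policies, concentrability | Team optimum |
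| Yongacoglu et al. (2022) | Q-learning with aspiration rules | Synchronized exploration phases | Team optimum, asymptotically |
| This work | Independent PPO-Clip, learned critic | Tabular, smooth or noisy costs | Team optimum, polynomial time |

## 5 Concluding Discussion

Critic lag, rollout reuse and clipping together turn independent PPO into a coordinated global search. Reuse ties each actor to the critic, the lagging critic releases the agents together, and the clip makes their next choices independent. It remains open whether the guarantee extends to flat softmax heads, to $\lambda>0$, to function approximation, or to a moderate number of passes.

## References

- Bhatnagar, Borkar, Guin (2023). Actor-critic or critic-actor? A tale of two time scales. *IEEE Control Systems Letters*.
- Brafman, Tennenholtz (2003). Learning to coordinate efficiently: a model-based approach. *JAIR*.
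- Chasparis, Arapostathis, Shamma (2013). Aspiration learning in coordination games. *SIAM J. Control Optim.*
- Chung, Thomas, Machado, Le Roux (2021). Beyond variance reduction: understanding the true impact of baselines on policy optimization. *ICML*.
- Claus, Boutilier (1998). The dynamics of reinforcement learning in cooperative multiagent systems. *AAAI*.
- Dai, Liu, Wen (2026). High-probability global convergence of stochastic PPO-Clip with regularized policy objectives. arXiv:2612.14570.
- de Witt et al. (2020). Is independent learning all you need in the StarCraft multi-agent challenge? arXiv:2011.09533.
- Ding, Wei, Zhang, Jovanović (2022). Independent policy gradient for large-scale Markov potential games. *ICML*.
- Döring et al. (2026). An approximate ascent approach to prove convergence of PPO. arXiv:2602.03386.
- Even-Dar, Mansour (2001). Convergence of optimistic and incremental Q-learning. *NeurIPS*.
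- Huang, Hsieh, Ho, Wu (2024). PPO-Clip attains global optimality. *AAAI*.
- Huang, Jiang, Kakade, Malladi, Krishnamurthy, Foster (2026). A theory of policy optimization in post-training. arXiv:2611.14467.
- Jin, Li, Wang (2024). On stationary point convergence of PPO-Clip. *ICLR*.
- Karandikar, Mookherjee, Ray, Vega-Redondo (1998). Evolving aspirations and cooperation. *J. Economic Theory*.
- Kuba et al. (2022). Trust region policy optimisation in multi-agent reinforcement learning. *ICLR*.
- Lattimore (2026). A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547.
- Lauer, Riedmiller (2000). An algorithm for distributed reinforcement learning in cooperative multi-agent systems. *ICML*.
- Leonardos, Overman, Panageas, Piliouras (2022). Global convergence of multi-agent policy gradient in Markov potential games. *ICLR*.
- Page (1954). Continuous inspection schemes. *Biometrika*.
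- Schulman, Wolski, Dhariwal, Radford, Klimov (2017). Proximal policy optimization algorithms. arXiv:1707.06347.
- Su, Liu, Zhang, Wu (2026). A closed-loop non-asymptotic convergence analysis of PPO with learned critics and clipping. arXiv:2610.10273.
- Szita, Lőrincz (2008). The many faces of optimism. arXiv:0810.3451.
- Yongacoglu, Arslan, Yüksel (2022). Decentralized learning for optimality in stochastic dynamic teams and games with local control and global state information. *IEEE Trans. Automatic Control*.
- Yu et al. (2022). The surprising effectiveness of PPO in cooperative multi-agent games. *NeurIPS*.
- Zhao, Yang, Wang, Lee (2023). Local optimization achieves global optimality in multi-agent reinforcement learning. *ICML*.

## Appendix Contents and Proof Guide

Appendix A analyzes one epoch, proves the conservation law, and reduces both upper bounds to a bound on the critic. Appendix B proves Theorem 2, which is the simpler case. Appendix C proves Theorem 1, and Appendix D proves Theorem 3. The only outside tools are Hoeffding's lemma, the maximal Azuma–Hoeffding inequality, and the maximal inequality for nonnegative supermartingales.

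## A Useful Lemmas

### A.1 Notation

The hypotheses of Theorems 1 and 2 give $b\le c^m\varepsilon^2/H^2$ and $N\ge16/b$. By decreasing $c$, we may assume that $b$ is below, and $N$ above, any constant depending on $(B,\delta)$, and that $N\ge BHm$. Other such constants are written $c'$ and $C'$; they may change between occurrences and do not depend on $c$. Put

$$
g=\frac{\varepsilon}{8H},\qquad \xi=50B^2b .
$$

Write $w_n$ for the critic at the start of epoch $n$. Call it *admissible* if

$$
V^\star(s)-4g(H-h)\le w_n(s)\le4g(H-h)\qquad\text{for all }h\text{ and }s\in\mathcal S_h .\tag{5}
$$

Let $\tau$ be the first $n<N$ at which (5) fails, and let $\tau=N$ if there is none.

The *residual* $\Delta_i$ of a transition is its label at the first inner step. For $n<\tau$, the entries of $w_n$ lie in $[-3/2,1/2]$, so $|\Delta_i|\le11$. By induction over the inner steps, labels stay in $[-12,12]$, each critic entry moves by at most $12Bb$, and each label varies by at most $24Bb$.

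Under Assumption 2, all labels lie in $[-1,1]$ in *every* epoch. To see this, let $\underline V(s)\ge-1$ be the worst possible return from $s$. If $w\in[\underline V,0]$, then every target $r+w(s')$ at $s$ lies in $[\underline V(s),0]$, and (2) is a convex combination of such values. The statements below apply for $n<\tau$, and for all $n$ under Assumption 2.

Fix a state $s$. A *visit* is an epoch whose batch contains $s$. The critic entry and the logits at $s$ change only during visits. Let $A_k$ be the sum of the labels at $s$ at inner step $k$, and let $X=K^{-1}\sum_kA_k$. With primes marking the end of the epoch,

$$
w'(s)=w(s)+bX,\qquad |A_k-X|\le24B^2b .\tag{6}
$$

An agent is *committed* to an action at $s$ if its other action has probability below $N^{-3}$. Otherwise it is *free*. Let $\mathcal E$ be the event that no agent ever draws an action of probability below $N^{-3}$. A union bound gives

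$$
\mathbb P(\mathcal E^c)\le NBHm\,N^{-3}\le1/N .
$$

### A.2 One epoch of one agent

Fix an agent. Let $p$ and $q=1-p$ be its current probabilities of $+1$ and $-1$ at $s$, and let $\bar p,\bar q$ be their values at the start of the epoch.

Update (1) drops a sample if its label is positive and its ratio exceeds $1+\delta$, or if its label is negative and its ratio is below $1-\delta$. An inner step is therefore

$$
\theta\leftarrow\theta+\eta\,pq\,\Gamma,\qquad 
\Gamma=\frac1{\bar p}\sum_{\text{kept},\,+1}\widehat A_i-\frac1{\bar q}\sum_{\text{kept},\,-1}\widehat A_i .
$$

The function in (4) satisfies $F'=1/(pq)$ and $|F''|\le F'$. If $\eta|\Gamma|\le1$, the mean value theorem shows that the step changes $z$ by

$$
(\Gamma+\text{error})/K,\qquad |\text{error}|\le\eta\Gamma^2 .\tag{7}
$$

If the sampled actions have behavior probability at least $N^{-3}$, then $|\Gamma|\le12BN^3$. The error is then at most $N^{-2}/2$, and one step multiplies $p$ and $q$ by factors within $\exp(\pm3BN^{-6})$.

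Since $F(\theta)\le2e^\theta\le2/q$ and $\eta K\ge N^5$,

$$
q\ge(1-\delta)N^{-3}/2\quad\Longrightarrow\quad z\le b .\tag{8}
$$

The same holds for $p$ and $-z$. In particular, an agent with $|z|>b$ is committed.

**Lemma A.1 (One epoch).** *Consider a visit in which the agent's sampled actions have probability at least $N^{-3}$. The following statements hold, as do their mirror images.*

**(a)** *If the agent starts free, then $|z'|\le25B$. If also $B=1$, then $|z'|\le2X_++\xi$.*

**(b)** *If it starts committed to $+1$, then*
$$
\max\{z+X-N^{-2},\,-b\}\le z'\le\max\{z+X+N^{-2},\,\xi\}.
$$

**(c)** *If all its samples are $+1$, then $p'\ge(1-\delta)\bar p/2$. If also $X\le-z_+-\xi$, then $q'\ge\delta/2$.*

**(d)** *If all its samples are $+1$ and $X\ge\xi$, then $p'\ge\min\{(1+\delta/2)\bar p,\,1-N^{-3}\}$. If also $(1+\delta)\bar p\ge1$, then $z'\ge X-N^{-2}$.*

**Proof.**

*Step 1: part (a).* Consider a step that starts with $q<(1-\delta)N^{-3}$. Negative labels of action $-1$ are dropped, so that action contributes at most zero to $\Gamma$. A positive label of action $+1$ is kept only if $1/\bar p\le(1+\delta)/p$, which is at most $2$. Hence $\Gamma\le24B$. If $B=1$, then (6) gives $\Gamma\le2X_++48b$.

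The first step starts outside this region. Immediately after the last step that does so, $z\le b$ by (8). Summing (7) over the remaining steps gives the upper bounds on $z'$. The bounds on $-z'$ follow by symmetry.

*Step 2: the band.* In (b)–(d), all samples are $+1$. Call $[(1-\delta)\bar p,(1+\delta)\bar p]$ the band. Inside it, $\Gamma=A_k/\bar p$. Below it, $\Gamma\ge\max\{0,A_k/\bar p\}$. Thus $p$ never falls more than one step below the band, which proves the first claim of (c).

Because steps are small, a step from below the band ends at $p\le(1-\delta/2)\bar p$. A step from above it ends at $p\ge(1+\delta/2)\bar p$.

*Step 3: part (c).* By (6), every $A_k$ is negative, so steps inside the band decrease $p$. If no iterate is below the band, then (7) gives $z'\le z+X+N^{-2}<-b$. This contradicts (8), because $p'\ge(1-\delta)N^{-3}$. So some iterate is below the band, and $p\le(1-\delta/2)\bar p$ from then on.

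*Step 4: part (d).* Every $A_k$ is positive. If some iterate is above the band, then $p\ge(1+\delta/2)\bar p$ from then on. Otherwise $z'\ge z+X-N^{-2}$. Since $z\ge-b$ by (8), this gives $z'>b$ and hence $p'>1-N^{-3}$. If $(1+\delta)\bar p\ge1$, the second alternative holds and $z\ge0$.

*Step 5: part (b).* No iterate is above the band, and $|A_k/\bar p-A_k|\le N^{-2}/2$. Step 2, (7) and (8) give both lower bounds.

If no step starts below the band, then $z'\le z+X+N^{-2}$. Otherwise some $A_k$ was negative, so all $A_k\le48B^2b$ by (6). After the last step that starts below the band, $z\le b$. Hence $z'\le b+48B^2b+N^{-2}\le\xi$. ∎

### A.3 Conservation and capture

Let $\underline w_n(s)=\min_{n'\le n}w_{n'}(s)$. Epoch $n$ is a *record low* at $s$ if $w_n(s)=\underline w_n(s)$.

**Lemma A.2 (Conservation).** *As long as $\mathcal E$ has not been violated, every agent satisfies*

$$
b\,|z_n|\le w_n(s)-\underline w_n(s)+26Bb .
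$$

*In particular, at a record low all agents have $|z_n|\le26B$.*

**Proof.** Put $\phi_n=w_n(s)-b|z_n|$, so that $\phi_0\ge-b^2$. If the agent starts a visit free, Lemma A.1(a) gives $\phi_{n+1}\ge w_{n+1}(s)-25Bb$. If it starts committed, Lemma A.1(b) and (6) give

$$
\phi_{n+1}\ge\min\{\phi_n-bN^{-2},\ w_{n+1}(s)-b\xi\}.
$$

By induction, $\phi_n\ge\underline w_n(s)-25Bb-nbN^{-2}$. ∎

**Lemma A.3 (Capture).** *Let $x\ge\xi$, and suppose each agent $j$ gives probability at least $\varsigma$ to $a_j$ at $s$. Suppose that in each of the next $\ell+1$ visits all samples at $s$ play $\mathbf a$ and $X\ge2x$. Then these probabilities stay at least $\varsigma$ throughout.*

*Afterwards, unless $\mathcal E$ is violated, all agents start every visit committed to $\mathbf a$, up to and including the visit at which the sum of the later values of $X$ first falls to $-x$ or below.*

**Proof.** By Lemma A.1(d), after $\ell$ visits each probability is at least $1-N^{-3}$. After one more visit, $a_jz^j\ge2x-N^{-2}$. While the later sum exceeds $-x$, Lemma A.1(b) gives $a_jz^j\ge x-1/N>b$. So every agent remains committed. ∎

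We call this later period the *hold*. A *trial* consists of a script, which prescribes the outcomes of some consecutive visits, followed by a hold. The trial *fails* when the script is broken or the hold ends.

A trial that is cut off by the end of the period under study, or by a violation of $\mathcal E$, does not count as failed, and no further trial begins. If each trial avoids failure with conditional probability at least $p_0$, then $i$ trials fail with probability at most $e^{-ip_0}$.

### A.4 Drift and regret

In each epoch we first reveal the episodes up to the layer of $s$. We then reveal the samples at $s$ one at a time, action before outcome, and finally the rest of the batch.

**Lemma A.4 (Drift).** *Suppose that from a given epoch until a stopping time, every residual at $s$ has conditional mean at least $\mu\ge48Bb$ given its action. The probability that a partial sum of the values $X$ falls to $-x$ or below in this period is at most $e^{-\mu x/121}$. The mirror statement also holds.*

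**Proof.** The variables $\Delta_i-\mu/2$ have conditional mean at least $\mu/2$ and lie in an interval of length $22$. By Hoeffding's lemma,

$$
\exp\Big(-\frac{\mu}{121}\sum_i(\Delta_i-\mu/2)\Big)
$$

is a supermartingale. In each visit, $X\ge\sum_i(\Delta_i-24Bb)\ge\sum_i(\Delta_i-\mu/2)$. The maximal inequality gives the claim. ∎

**Lemma A.5 (Admissibility suffices).** *If $\mathbb P(\tau<N)\le\varepsilon/4$, then $\mathcal R_N\le\varepsilon$.*

**Proof.** The residuals of an episode with return $G$ sum to $G-w_n(s_0)$. For $n<\tau$, (5) therefore gives

$$
V^\star(s_0)-G\le\varepsilon/2-\sum_i\Delta_i .
$$

Sum this over all episodes before $\tau$, and replace each residual by its average label at a cost of at most $24Bb$. By (6), the average labels sum to $\sum_sw_\tau(s)/b\ge-2S/b$.

The event $\{n<\tau\}$ is determined before batch $n$ is drawn, and every optimality gap is at most $1$. Taking expectations,

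$$
\mathcal R_N\le\frac\varepsilon2+\frac{2S}{bNB}+24BbH+\mathbb P(\tau<N)\le\varepsilon .\qquad∎
$$

## B Proof of Theorem 2

Fix $s\in\mathcal S_h$ and write $w=w(s)$. Put $u=4g(H-h-1)$ and $v=V^\star(s)-u$, and let $\mathbf a^\star$ be optimal at $s$. Before $\tau$, admissibility of the next layer gives two facts:

- every residual at $s$ has conditional mean at most $u-w$;
- a residual of $\mathbf a^\star$ has conditional mean at least $v-w$.

**Step 1: the upper bound in (5).** To exceed $u+4g$, the critic must climb by at least $2g$ while staying at or above $u+g$. There all residual means are at most $-g$. By Lemma A.4 and a union bound over starting epochs, this has probability at most $Ne^{-2g^2/(121b)}\le1/N$.

**Step 2: trials.** Whenever no trial is running and $w$ is at a record low with $w\le v-3g$, start a trial. Its script has two parts.

The first part has $26B+1$ visits. In each of them, every agent plays its currently more likely action in every sample, and every noise variable is at most $-4$. Then $X\le-3/2$.

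- An agent with $|z|>1$ is committed. By Lemma A.1(b), its $|z|$ drops by at least $1$ or to at most $\xi$.
- An agent with $|z|\le1$ ends the visit with both probabilities at least $\varsigma$, by Lemma A.1(c). It then again has $|z|\le1$.

By Lemma A.2, all agents start with $|z|\le26B$. So after the first part, every agent gives both actions probability at least $\varsigma$.

The second part has $\ell+1$ visits, in which every sample plays $\mathbf a^\star$ and every noise variable is at least $4$. Then $X\ge2/3$, and Lemma A.3 starts a hold with $x=1/3$. The script is unbroken with probability at least

$$
(\varsigma^m/4)^{B(26B+\ell+2)}\ge(c')^m .
$$

**Step 3: the hold.** The hold starts with $w\le v-3g+C'b\le v-2g$, and only $\mathbf a^\star$ is played during it. While $w\le v-g$, the residual means are at least $g$. By Lemma A.4, the hold ends before $w$ exceeds $v-g$ with probability at most $e^{-g/363}\le1-g/400$.

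For the hold to end later, $w$ must descend by at least $g/2$ inside the region $w\le v-g$. A union bound over starting epochs bounds this probability by $Ne^{-g^2/(242b)}\le g/800$. Each trial therefore avoids failure with probability at least $(c')^mg$.

**Step 4: the lower bound in (5).** The quantity $\min\{v-3g,\underline w_n\}$ starts at $v-3g$. It decreases only during a trial or in the visit that triggers one. A trial and its trigger lower it by at most $C'b$.

Falling below $v-4g$ thus requires at least $c'g/b$ failed trials. This has probability at most $\exp(-(c')^mg^2/b)\le1/N$.

**Step 5: conclusion.** Summing over states and adding $\mathbb P(\mathcal E^c)$ gives $\mathbb P(\tau<N)\le3S/N\le\varepsilon/4$. Lemma A.5 completes the proof. ∎

## C Proof of Theorem 1

Here $B=1$ and all labels lie in $[-1,1]$. Large negative labels need not occur, so the agents may be released at different times and may commit again in between. We control this with a concave potential, on windows short enough that the critic barely moves.

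Put $L=\lfloor\omega/(8b)\rfloor$. The hypothesis gives $\omega/(16b)\le L\le N$, $\xi\le\omega/4$ and $4\omega\le g$.

**Lemma C.1 (One window).** *Fix $s$ and $n_0<N$, and condition on the history before epoch $n_0$. Define*

$$
\Delta^0=r+w_{n_0}(s')-w_{n_0}(s),\qquad\mu(\mathbf a)=\mathbb E[\Delta^0\mid s,\mathbf a].
$$

*Suppose $n_0$ is a record low at $s$ and $\max_{\mathbf a}\mu(\mathbf a)\ge g$. Then, with conditional probability at least $1-N^{-2}$, either $\mathcal E$ fails or*

$$
w_n(s)\ge w_{n_0}(s)-13\,b\sqrt\omega\,L\qquad\text{for all }n_0\le n\le\min\{n_0+L,N\}.
$$

**Proof.**

**Step 1: two kinds of joint action.** Throughout the window, $|X-\Delta^0|\le2bL\le\omega/4$, and the same bound holds for residuals. Let

$$
\mathcal P=\{\mathbf a:\mu(\mathbf a)\ge4\omega\},
$$

which is nonempty.

If $\mathbf a\in\mathcal P$, then $\mathbb P(\Delta^0\ge2\omega)\ge2\omega$, because $\Delta^0\le1$.

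If $\mathbf a\notin\mathcal P$, then $\mathbb P(\Delta^0\le-2\omega)\ge\omega$. Otherwise the negative part of $\Delta^0$ has mean at most $3\omega$, so $\mathbb E|\Delta^0|\le10\omega\le1/(10D)$. This is impossible, since a density bounded by $D$ forces $\mathbb E|\Delta^0|\ge1/(4D)$.

Hence, given the past and the joint action played at a visit,

$$
\begin{aligned}
\mathbf a\in\mathcal P:&\quad \mathbb P(X\ge\omega)\ge\omega,\ \text{ and the residual has mean at least }\omega;\\
\mathbf a\notin\mathcal P:&\quad \mathbb P(X\le-\omega)\ge\omega,\ \text{ and }\mathbb EX\le5\omega .
\end{aligned}\tag{9}
$$

**Step 2: the opposition to $\mathcal P$.** Define

$$
Y=\min_{\mathbf a\in\mathcal P}\ \max_j\,(-a_jz^j)_+ .
$$

On $\mathcal E$, parts (a) and (b) of Lemma A.1 show that each quantity $y=(\pm z^j)_+$ satisfies $y'\le\max\{y+X,2X,0\}+\xi$. The right side is nondecreasing in $y$, so

$$
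Y'\le\max\{Y+X,\,2X,\,0\}+\xi .\tag{10}
$$

If $Y>\omega/2$, then every action in $\mathcal P$ is opposed by a committed agent. On $\mathcal E$, none of them is played.

**Step 3: there are few trials.** Start a trial at any visit with $Y\le\omega/2$ at which none is running. Let $\mathbf d$ be the joint action formed by each agent's more likely action. There are two cases.

- If $\mathbf d\in\mathcal P$, take the target $\mathbf a=\mathbf d$.
- Otherwise let $\mathbf a$ attain the minimum in $Y$, and require that this visit plays $\mathbf d$ with $X\le-\omega$.

In the second case, apply Lemma A.1(c). An agent with $d_j=a_j$ keeps probability at least $(1-\delta)/4$ on $a_j$. An agent with $d_j=-a_j$ has $(d_jz^j)_+\le\omega/2$, so it ends with probability at least $\delta/2$ on $a_j$. In both cases, therefore, each $a_j$ has probability at least $\varsigma$.

Next require $\ell+1$ visits that play $\mathbf a$ with $X\ge\omega$. Lemma A.3 then starts a hold with $x=\omega/2$. By (9) and Lemma A.4, the trial avoids failure with probability at least

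$$
(\varsigma^m\omega)^{\ell+2}\big(1-e^{-\omega^2/242}\big)\ge(c')^m\omega^{\ell+4}.
$$

Let $U$ be the number of trials in the window, and put $C_\ell=4\ell+40$. Then

$$
\mathbb P\big(U+1>\omega L/C_\ell\big)\le\exp\big(-(c')^m\omega^{\ell+6}/b\big)\le N^{-2}/2 .\tag{11}
$$

Within one trial, every partial sum of $X$ is at least $-(\ell+4)$.

**Step 4: a potential for the gaps.** A *gap* is a maximal run of visits outside trials. There are at most $U+1$ gaps, and every visit in a gap starts with $Y>\omega/2$.

On $\mathcal E$, each gap starts with $Y\le3\ell+26$. This follows from Lemma A.2 at the start of the window, from (10) after a broken script, and from Lemma A.1(b) after a hold.

Let $f(y)=2\sqrt{2y}$ for $y\le2$, and $f(y)=y+2$ for $y\ge2$. This function is concave and increasing, and $f(y)\le y+2$. In a gap, $1\le f'(Y)\le2/\sqrt\omega$. We claim that a visit with $Y,Y'>\omega/2$ satisfies

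$$
f(Y')\le f(Y)+f'(Y)X+\sqrt\omega .\tag{12}
$$

Put $\widetilde Y=\max\{Y+X,2X,0\}$. By (10), $\widetilde Y\ge Y'-\xi\ge\omega/4$, and so

$$
f(Y')\le f(\widetilde Y)+\xi f'(\omega/4)\le f(\widetilde Y)+\sqrt\omega .
$$

If $\widetilde Y=Y+X$, concavity gives (12). Otherwise $\widetilde Y=2X$ and $Y<X\le1$. The AM–GM inequality then gives

$$
f(2X)=4\sqrt X\le2\sqrt{2Y}+X\sqrt{2/Y}=f(Y)+f'(Y)X ,
$$

which proves the claim.

Consider the first $t$ visits of a gap. Sum (12) over all but the last of them, and use $f'(Y)X\ge-2/\sqrt\omega$ for the last. This gives

$$
\sum f'(Y)X\ge-(3\ell+28)-2/\sqrt\omega-t\sqrt\omega .\tag{13}
$$

**Step 5: removing the weights.** Let $Z$ be the running sum of $(f'(Y)-1)X$ over the gap visits that play an action outside $\mathcal P$. Its increments are bounded by $2/\sqrt\omega$. By (9), their conditional means are at most $10\sqrt\omega$. The maximal Azuma–Hoeffding inequality gives

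$$
\mathbb P\big(\max Z>11\sqrt\omega\,L\big)\le e^{-\omega^2L/8}\le N^{-2}/2 .\tag{14}
$$

On $\mathcal E$, Step 2 shows that $Z$ includes every gap visit. Write $X=f'(Y)X-(f'(Y)-1)X$ in the gaps, apply (13), and add the contributions of the trials. Outside the events in (11) and (14), every partial sum over the window satisfies

$$
\sum X\ge-12\sqrt\omega\,L-(U+1)\,C_\ell/\sqrt\omega\ge-13\sqrt\omega\,L .
$$

By (6), this is the assertion. ∎

**Proof of Theorem 1.** By a union bound over $s$ and $n_0$, with probability at least $1-2S/N\ge1-\varepsilon/4$, the event $\mathcal E$ holds and so does the bound of Lemma C.1 wherever its premises are met. On this event we show, by backward induction on $h$, that

$$
w_n(s)\ge V^\star(s)-2g(H-h)\qquad(s\in\mathcal S_h,\ n\le N).
$$

The claim is trivial for terminal states. Fix $s\in\mathcal S_h$, and put

$$
v=V^\star(s)-2g(H-h-1),\qquad M_n=\min\{v-g,\underline w_n(s)\}.
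$$

Then $M_0=v-g$.

Suppose $M$ decreases during a block of at most $L$ epochs starting at $n$. Let $n_0>n$ be the first time with $w_{n_0}(s)<M_n$. Then $n_0$ is a record low, and $M_n-b\le w_{n_0}(s)<v-g$. By the induction hypothesis, an optimal joint action has $\mu\ge g$ at time $n_0$.

Lemma C.1 therefore shows that $M$ drops by at most $b+13b\sqrt\omega L\le14b\sqrt\omega L$ in this block. There are at most $2N/L$ blocks, and $bN\le17S/\varepsilon$. The total drop is at most

$$
28\,bN\sqrt\omega\le\frac{476\,S}{\varepsilon}\cdot\frac{\varepsilon^2}{4000\,SH}\le g .
$$

This completes the induction. Since $w\le0$ under Assumption 2, the critic is admissible throughout, and Lemma A.5 gives $\mathcal R_N\le\varepsilon$. ∎

## D Proof of Theorem 3

Multiplying the rewards by $u$ multiplies the critic and all labels by $u$. For the actors, this is the same as replacing $\eta$ by $u\eta$. We therefore compute on $\mathcal G$, where all labels lie in $[-1,1]$.

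If the other two agents play $+1$ with probabilities $p_2$ and $p_3$, an agent's expected gain from playing $+1$ instead of $-1$ is

$$
d=-0.4+1.3\,p_2p_3 .
$$

**Part 1: small steps.** Let $\chi=\eta KB\le c_0\delta$. In this part, $O(\cdot)$ hides absolute constants.

Fix an agent. Put $\psi_i=\bar q$ if its $i$th action is $+1$, and $\psi_i=-\bar p$ otherwise. An unclipped step adds

$$
\eta\,\frac{pq}{\bar p\bar q}\sum_i\psi_i\widehat A_i
$$

to its logit. By induction, the logit moves by at most $2\chi$ in an epoch. So for small $c_0$ the clip is inactive, and $pq/(\bar p\bar q)=1+O(\chi)$.

At inner step $k$, the critic equals $(1-\gamma_k)w_n+\gamma_kB^{-1}\sum_ir_i$, where $\gamma_k=1-(1-B\beta)^k$. Put $\alpha_k=1-\gamma_k/B$. Conditionally on the past,

$$
\mathbb E[\psi_i\widehat A_i]=\alpha_k\bar p\bar q\,d,\qquad \mathbb E|\psi_i|=2\bar p\bar q,\qquad|\widehat A_i|\le2\alpha_k .
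$$

The last bound holds because $\widehat A=\alpha_k(r-w_n)$ when $B=1$, and $\alpha_k\ge1/2$ when $B\ge2$.

Let $x$ be the change of the logit over the epoch, and put $W=\eta B\bar p\bar q\sum_k\alpha_k$. The preceding bounds give

$$
\mathbb Ex=W\big(d+O(\chi)\big),\qquad\mathbb Ex^2\le2\chi\,\mathbb E|x|=O(\chi)\,W .
$$

While all three logits are at most $0.1$, we have $d\le-0.04$. For small $c_0$ it follows that

$$
\mathbb Ee^{100x}\le1+100\,\mathbb Ex+10^4\,\mathbb Ex^2\le1 .
$$

So $\sum_je^{100\theta^j}$ is a supermartingale until some logit exceeds $0.1$. This ever happens with probability at most $3e^{-10}<0.01$. Otherwise the optimal joint action always has probability below $0.15$, and every other joint action loses at least $0.1u$.

**Part 2: no reuse.** With $K=1$ all ratios equal one, so $\delta$ is irrelevant and we may take $\delta=1/2$. If $20\varepsilon\,\eta B\le c_0/2$, then Part 1 with $u=20\varepsilon$ gives $\mathcal R_N\ge\varepsilon$ for all $N$.

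Otherwise take $u=1$, and put $\Lambda=\eta B/200\ge c_0/(8000\varepsilon)$. Initially $d=-0.075$. So the first update of agent 1 has mean $-0.01875\,\eta B$, and it is at least $-\eta B/2$. It is therefore at most $-2\Lambda$ with probability at least $0.0175$.

While this logit is at most $-\Lambda$, each episode draws $+1$ with probability at most $e^{-\Lambda}$, and each draw of $-1$ moves the logit by at most $\eta e^{-\Lambda}$. Hence, with conditional probability at least $0.995$, the logit stays at most $-\Lambda$ for the next $e^\Lambda/200$ episodes.

All policies in this period, and the initial one, have gap at least $0.05$. Thus $\mathcal R_N\ge0.017\cdot0.05\ge\varepsilon$.

**Part 3: no clipping.** Let $\mathbf a_0$ be the first joint action. Suppose the three logits have equal magnitude and every agent plays an action of probability at least $1/2$. Measured in the direction of the played action, the three logits then follow the same recursion. So until some agent draws its less likely action, the magnitudes stay equal and the preferred joint action is $\mathbf a_0$ or $-\mathbf a_0$.

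Consider such an epoch, and let $\bar\pi\in[1/2,1]$ be the common probability of the played actions. We have $X=\alpha(r-w_n)$ with

$$
\alpha=K^{-1}\sum_{k<K}(1-\beta)^k\ge1/2 .
$$

By (7), the coordinate $z$, measured in the direction of the played action, moves by $X/\bar\pi$ up to an error of $4\eta$. The variable $X/\bar\pi$ has conditional density at most $20$.

A free agent has $|z|\le2N^{-2}$. So the agents end the epoch free with probability at most $120N^{-2}$. Committed agents draw a less likely action with total probability at most $3N^{-3}$ per epoch.

With probability at least $3/4-121/N\ge0.7$, therefore, $\mathbf a_0$ is neither all-plus nor all-minus, and all later policies are committed to $\pm\mathbf a_0$. These policies and the initial one have gap at least $0.49$. Hence $\mathcal R_N\ge1/3$. ∎
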